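# Recombination Parallelizes Noise-Tolerant Evolution under Any Samplable Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanade (2011) showed that recombination speeds up evolution in Valiant's model whenever the concept class has a parallel correlational statistical query (CSQ) algorithm. We show that tolerance to noise is enough to guarantee such an algorithm. Fix an efficiently samplable distribution. Every efficient CSQ algorithm that tolerates adversarial label noise $\eta$, however sequential, can be replaced by one that uses $O(\eta^{-4})$ rounds and loses $O(\eta)$ in performance. Hence every class that is evolvable with noise $\eta$ in polynomially many generations is evolvable in Kanade's model in $O(\eta^{-4}\log(n/\eta))$ generations, with the same order of loss. The population may start anywhere, mates at random, and uses a fixed tolerance. For constant $\eta$ it also tracks a target that drifts at rate $\Omega(1/\log n)$. For halfspaces under the uniform distribution this rate is optimal, while polynomially bounded asexual populations fail at a rate of $O(\log n/n)$.**

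***Keywords*—evolvability; recombination; statistical queries; adaptivity**

## I. Introduction

Fisher [1] argued that sex accelerates evolution because it lets a population pursue many improvements at once. Valiant's model of evolvability [2] makes it possible to ask how general this advantage is. In that model an organism is a representation of a function, and selection favors agreement with an unknown ideal function. Feldman [3] proved that polynomially many generations have exactly the power of efficient correlational statistical query (CSQ) learning. Kanade [4] added recombination and showed that a CSQ algorithm with $T$ parallel steps can be simulated in $O(T\log^2(n/\epsilon))$ generations.

Kanade's theorem is conditional on a parallel algorithm, which must be found separately for each class. Some condition is necessary, since one adaptation may reveal where the next should be sought. The theorem also requires a specially prepared population. It therefore does not cover a population that must keep adapting to a changing environment.

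We show that a condition with no apparent connection to parallelism suffices. Measure distance between targets by $\|f-g\|_1=\mathbb E_{x\sim D}|f(x)-g(x)|$. Call a class $C$ *$(\eta,\epsilon)$-robustly learnable* under $D$ if an efficient CSQ algorithm reaches performance $1-\epsilon$ on every target within distance $\eta$ of $C$. This holds in particular if asexual evolution reaches that performance on all such targets in polynomially many generations. The condition is natural for evolution, since an ideal function need not lie exactly in any convenient class.

**Theorem 1.** *Let $D$ be efficiently samplable and let $C$ be $(\eta,\epsilon)$-robustly learnable under $D$. There is a polynomially bounded evolutionary algorithm with recombination, with fixed tolerance and random mating, and a number $L=O(\eta^{-4}\log(n/\eta))$, for which the following holds.*

*Start from any population of the prescribed size. Let $f_0,f_1,\ldots$ be any fixed sequence of targets that stays within $\eta/2$ of $C$ and moves by at most $\eta/(20L)$ per generation. Then for each $s\ge 3L$, with probability at least $1-\eta$, every member of generation $s$ has performance at least $1-\epsilon-\eta$ on $f_s$.*

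For constant $\eta$ this gives $O(\log n)$ generations and drift rate $\Omega(1/\log n)$. We also prove the following.

1) For halfspaces under the uniform distribution, at constant accuracy, both bounds are optimal. Polynomially bounded asexual populations need $\Omega(n/\log n)$ generations and tolerate drift only $O(\log n/n)$.
2) Some robustly learnable classes need $\Omega(1/\eta)$ generations, so a polynomial dependence on $1/\eta$ is necessary.
3) With no assumption about noise, every efficient $T$-round CSQ algorithm for a stationary target can be simulated in $O(T\log(n/\epsilon))$ generations, without initialization and with fixed tolerance. This answers the question about fixed tolerance in [4], up to a logarithmic factor in the number of generations.

*Related Work:* In the asexual model, Feldman [3], [5] showed that initialization and variable tolerance can be removed. Kanade, Valiant and Vaughan [6] showed that every evolvable class tolerates some inverse polynomial drift. These transformations allow polynomial overhead, which would erase the speed-up from recombination. Kanade's thesis [7] treats both drift and recombination.

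The work closest to our parallelization theorem is Feldman's characterization of statistical query learning [8]. He runs a learner against a model of the target and uses the learner's queries to correct the model. Related ideas underlie the regularity lemma of Trevisan, Tulsiani and Vadhan [9] and private multiplicative weights [10]. For a learner with tolerance $\tau$ this method gives $O(\tau^{-2})$ rounds, which is polynomial in $n$. We use the same outer loop.

Kasiviswanathan et al. [11] separated adaptive from non-adaptive statistical queries using masked parities. Daniely and Feldman [12] and Dagan and Feldman [13] proved one-round lower bounds for halfspaces when the distribution is unknown. The former also gave a one-round algorithm for large margins when it is known.

*Our Contributions:* The main new step is a bound on the number of rounds that depends on neither $\tau$ nor $n$. When several successive corrections to the model are all small, we construct a slightly corrupted target on which the simulated run of the learner was already a legal run. A noise-tolerant learner must succeed on that target.

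The second step is a simulation by recombination that recovers from any starting state. It asks all the queries of a round in a single generation, which permits drift far larger than $\tau$. Its analysis uses the identical ancestors phenomenon established by Chang [14].

Sections II and III describe the models. Section IV proves the parallelization theorem and Section V gives the reduction to evolution. Section VI contains applications and lower bounds, and Section VII discusses open questions.

## II. Evolution Model

The instance space $X$ consists of strings of length polynomial in $n$. The distribution $D$ on $X$ is *efficiently samplable* if it can be sampled in polynomial time. Let $\mathcal F$ be the set of functions $X\to[-1,1]$, each regarded as the expectation of a randomized $\pm1$-valued function. Inner products and norms of functions are taken with respect to $D$.

The *performance* of $h\in\mathcal F$ on a target $f\in\mathcal F$ is $\langle f,h\rangle$. Flipping the labels of a Boolean target on a set of measure $\eta/2$ moves it by distance $\eta$. Unless stated otherwise, "polynomial" means polynomial in $n$ and in the inverses of the accuracy, noise and confidence parameters.

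### A. Recombinator

We use the model of [4]. A *representation* is a string that describes a function in $\mathcal F$ and may carry other information. A *recombinator* is a randomized polynomial-time machine. Given representations $r_1,r_2$, it uses fresh coins to output a multiset $\mathrm{Desc}(r_1,r_2)$ of representations.

### B. Selection

An oracle reports performances with adversarial error at most $\tau_0$. A descendant is *feasible* if its reported performance is at least $v^*-t$. Here $v^*$ is the smaller of the parents' reported performances and $t$ is the *tolerance*.

A population is a multiset of $N$ representations. To form $P_s$, draw two parents independently and uniformly from $P_{s-1}$, and add a uniformly random feasible descendant if one exists. Repeat until $P_s$ has $N$ members.

An evolutionary algorithm is *polynomially bounded* if $N$, $1/t$, $1/\tau_0$, the length of a representation and the number of matings per generation are polynomial. Its tolerance is *fixed* if $t$ does not depend on the parents. It uses *random mating* if every pair of parents always has a feasible descendant.

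We allow the target to change, as in [6]. A sequence $f_0,f_1,\ldots$ is fixed in advance, and $P_s$ is formed using the oracle for $f_s$. The sequence has *drift rate* $\Delta$ if $\|f_{s+1}-f_s\|_1\le\Delta$ for all $s$.

## III. Statistical Query Learning Models

A *CSQ algorithm* with tolerance $\tau$ submits circuits $\phi\in\mathcal F$ and receives numbers within $\tau$ of $\langle f,\phi\rangle$. It outputs a circuit $h\in\mathcal F$. It is *efficient* if its running time and $1/\tau$ are polynomial. We assume that the time bound is enforced whatever answers it receives.

**Definition 1.** *A CSQ algorithm* attains $v$ on $g$ *if, against every valid oracle for the target $g$, it outputs with probability at least $2/3$ a function $h$ with $\langle g,h\rangle\ge v$. A class $C$ is* $(\eta,\epsilon)$-robustly learnable *if an efficient CSQ algorithm attains $1-\epsilon$ on every $g\in\mathcal F$ within distance $\eta$ of some member of $C$.*

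An evolutionary algorithm that runs for polynomially many generations can be simulated by an efficient CSQ algorithm [3]. The simulation accesses the target only through performances, so it applies to noisy targets too.

General statistical queries [15] add no power when $D$ is samplable. A query $\chi(x,y)$ splits as $\chi_0(x)+y\chi_1(x)$, and the first term can be estimated from unlabeled samples.

### A. Parallel Learning of a Moving Target

A *$T$-round* algorithm submits its queries in $T$ batches and may compute and toss coins between batches. Batch $j$ is answered with respect to a single target $f^{(j)}$. An adversary chooses these targets and the errors in the answers, knowing all coins tossed so far. A run has *drift at most $d$ from $f$* if

$$\|f^{(1)}-f\|_1+\sum_j\|f^{(j+1)}-f^{(j)}\|_1\le d .$$

For $d=0$ this is the parallel CSQ model of [4].

## IV. Noise Tolerance Implies Parallelism

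**Theorem 2.** *Let $D$ be efficiently samplable, let $\mathcal A$ be an efficient CSQ algorithm, and let $\eta,\delta\in(0,1)$. There is an efficient CSQ algorithm $\mathcal B$ with $O(\eta^{-4})$ rounds such that the following holds for every $f\in\mathcal F$ and every $v$.*

*Suppose $\mathcal A$ attains $v$ on every $g\in\mathcal F$ with $\|g-f\|_1\le\eta$. Then in a run with drift at most $\eta/10$ from $f$, with probability at least $1-\delta$, $\mathcal B$ outputs $h$ with $\langle f,h\rangle\ge v-3\eta/2$.*

We first outline the proof. The algorithm keeps a model $\psi$ of the target. It runs $\mathcal A$ to completion against $\psi$, which needs only unlabeled samples. It then asks all of the resulting queries in one round, and finds a correction $u$ such that $\psi+u$ explains the answers.

If $u$ is large, the model has made substantial progress. If $u$ is small, then $f-u$ is close to $f$ and gives the same answers as $\psi$. We would like to conclude that $\mathcal A$ was run on a noisy version of $f$.

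The obstacle is that $f-u$ need not take values in $[-1,1]$. Clipping it could change the answers by much more than the tolerance. Instead we repeat the fit several times, and exclude each point once it has absorbed a constant amount of correction. The average correction is then small at *every* point.

### A. Fitting a Model

Fix $a\in(0,1)$, let $I=[-(1-a),1-a]$, and let $\mathrm{clip}$ denote projection onto $I$. We write $|\cdot|$ for the Euclidean norm of a vector.

**Lemma 1.** *Let $F:X\to I$ be unknown and let $\Lambda\ge1$. Suppose we are given circuits $\psi:X\to I$ and $\phi_1,\ldots,\phi_q\in\mathcal F$, and numbers $y_i$ with $|y_i-\langle F,\phi_i\rangle|\le 1/(2q\Lambda)$. In time polynomial in the input size, $\Lambda$ and $1/\delta$, we can find with probability $1-\delta$ a vector $\lambda$ such that $\psi'=\mathrm{clip}(\psi+\sum_i\lambda_i\phi_i)$ satisfies*

$$|\langle F-\psi',\phi_i\rangle|\le 3/\sqrt\Lambda\quad\text{for all } i, \tag{1}$$

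$$\|F-\psi'\|_2^2\le\|F-\psi\|_2^2-\|\psi'-\psi\|_2^2+1/\Lambda. \tag{2}$$

*Proof:* Write $p_\lambda=\sum_i\lambda_i\phi_i$ and define

$$U(\lambda)_i=y_i-\langle\mathrm{clip}(\psi+p_\lambda),\phi_i\rangle-\lambda_i/\Lambda .$$

The function $\mathrm{clip}$ is nondecreasing and $1$-Lipschitz. Hence $-U$ is the gradient of a $(1/\Lambda)$-strongly convex function, and it is $(q+1)$-Lipschitz. The map $\lambda\mapsto\lambda+U(\lambda)/(q+1)$ therefore contracts distances by the factor $1-1/(\Lambda(q+1))$. Its fixed point has norm at most $\Lambda|U(0)|$.

Iterate this map from $0$, estimating $U$ from samples of $D$. Errors of size $\zeta$ per step accumulate to at most $\zeta\Lambda(q+1)$. So polynomially many steps and samples give a $\lambda$ with $|U(\lambda)|\le1/(2\Lambda)$.

Let $e_i=\langle F-\psi',\phi_i\rangle$. By the definition of $U$, we have $|e-\lambda/\Lambda|\le1/\Lambda$. Since $F(x)\in I$, projection onto $I$ gives $(F-\psi')(\psi+p_\lambda-\psi')\le0$ pointwise. Thus

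$$\frac{|\lambda|^2-|\lambda|}{\Lambda}\le\lambda\cdot e\le\langle F-\psi',\psi'-\psi\rangle\le\frac14\|F-\psi\|_2^2\le1 .$$

It follows that $|\lambda|\le\sqrt\Lambda+1$, and so $|e|\le(\sqrt\Lambda+2)/\Lambda$. This proves (1). The display also shows that $\langle F-\psi',\psi'-\psi\rangle\ge-1/(4\Lambda)$. Expanding $\|F-\psi\|_2^2$ gives (2). ■

### B. The Parallel Algorithm

Let $\tau$ be the tolerance of $\mathcal A$, and let $a$ be the power of two with $\eta/10<a\le\eta/5$. Set

$$K=4/a,\qquad\beta=a^3/4,\qquad\Lambda=\max\{144/\tau^2,\,4/\beta\}.$$

Let $\delta'$ be a sufficiently small inverse polynomial and let $m=\lceil256/\tau^2+8\ln(1/\delta')\rceil$. The tolerance of $\mathcal B$ is at most $\eta/10$ and is small enough for Lemma 1.

Starting with $\psi=0$, the algorithm repeats the following *stage*.

1) Run $\mathcal A$ independently $m$ times. Answer each query $\phi$ with an estimate of $\langle\psi,\phi\rangle$ from fresh samples. Use enough samples that all estimates in a run are accurate to $\tau/2$ with probability at least $5/6$. Let $Q$ be the set of all queries made and $H$ the set of outputs.

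2) Set $S_0=\emptyset$. For $k=1,\ldots,K$, do the following.
   - In one round, ask $\phi\mathbf 1_{X\setminus S_{k-1}}$ for all $\phi\in Q$. Let $F_k$ denote $1-a$ times the current target.
   - Apply Lemma 1 to $F_k$, $\psi$ and these queries, with the answers scaled by $1-a$. Call the result $\psi_k$, and put $u_k=\psi_k-\psi$.
   - Estimate $\|u_k\|_2^2$ to within $\beta/4$. If the estimate is at least $3\beta/4$, replace $\psi$ by $\psi_k$ and begin a new stage.
   - Otherwise set $S_k=\{x:\sum_{i\le k}|u_i(x)|>2\}$.

3) If the loop finishes, query all of $H$ in one round. Output the member with the largest answer and halt.

Each round adds polynomially many gates to the circuits for $\psi$ and $S_k$, and all coefficients can be kept at a fixed polynomial precision. In Claims 1 and 2 we assume that the applications of Lemma 1 and the estimates of $\|u_k\|_2^2$ all succeed.

**Claim 1.** *There are at most $6/\beta+1$ stages.*

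*Proof:* Consider the potential $\|(1-a)f^{(j)}-\psi\|_2^2$, where $f^{(j)}$ is the current target. It is initially at most $1$. A change of target by distance $d$ increases it by at most $4d$, so drift adds at most $0.4$ in total.

Whenever $\psi$ is replaced, $\|u_k\|_2^2\ge\beta/2$. By (2) the potential then falls by at least $\beta/4$. This can happen at most $6/\beta$ times. ■

**Claim 2.** *In the last stage there is a $g\in\mathcal F$ with $\|g-f\|_1\le\eta$ and $|\langle g-\psi,\phi\rangle|\le\tau/4$ for all $\phi\in Q$.*

*Proof:* The queries in step $k$ vanish on $S_{k-1}$, so $u_k$ vanishes there too. Also $|u_k|\le2$. The sum $\sum_{i\le k}|u_i(x)|$ therefore stops growing as soon as it exceeds $2$, and

$$\sum_{k=1}^K|u_k(x)|\le4\qquad\text{for every }x. \tag{3}$$

Let $G_k$ equal $\psi$ on $S_{k-1}$ and $F_k$ elsewhere. Define

$$g=\frac1K\sum_{k=1}^K(G_k-u_k).$$

We have $|G_k|\le1-a$. By (3), the average of the $u_k$ is at most $4/K=a$ in absolute value everywhere. Hence $g\in\mathcal F$.

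Next,

$$G_k-u_k-\psi=(F_k-\psi_k)\mathbf 1_{X\setminus S_{k-1}} .$$

By (1), the inner product of this function with any $\phi\in Q$ is at most $3/\sqrt\Lambda\le\tau/4$ in absolute value. Averaging over $k$ gives the same bound for $g-\psi$.

Finally, $\|u_k\|_2^2\le\beta$ throughout the last stage. Markov's inequality and the triangle inequality give

$$D(S_K)\le\frac14\Big\|\sum_k|u_k|\Big\|_2^2\le\frac{K^2\beta}4=a .$$

Scaling and drift each move the target by at most $a$, so $\|F_k-f\|_1\le2a$. Thus $\|G_k-f\|_1\le2a+2D(S_K)\le4a$, and $\|g-f\|_1\le5a\le\eta$. ■

For deterministic $\mathcal A$ this essentially completes the proof, since every run with accurate estimates is a legal run on $g$. For randomized $\mathcal A$, the function $g$ depends on the coins, and one more argument is needed.

**Claim 3.** *Fix the model $\psi$ at the start of a stage. With probability at least $1-\delta'$ over step 1, the following holds. If some $g$ has the properties in Claim 2, then some $h\in H$ has $\langle f,h\rangle\ge v-\eta$.*

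*Proof:* Let $\mathcal G=\{g\in\mathcal F:\|g-f\|_1\le\eta\}$, a closed convex set. For the analysis we define $g_0=f,g_1,\ldots,g_m\in\mathcal G$, where $g_i$ depends only on the first $i$ runs.

Call run $i$ *informative* if it makes a query with $|\langle g_{i-1}-\psi,\phi\rangle|>\tau/2$. In that case choose the sign of $\phi$ so that this inner product is positive, and let $g_i$ be the $L_2$ projection of $g_{i-1}-(\tau/4)\phi$ onto $\mathcal G$. Otherwise let $g_i=g_{i-1}$. Call run $i$ *successful* if its output $h$ has $\langle g_{i-1},h\rangle\ge v$.

Condition on the earlier runs. Consider the oracle for $g_{i-1}$ that returns our estimate of $\langle\psi,\phi\rangle$ when that is a valid answer, and returns the true value otherwise. Against this oracle, $\mathcal A$ fails with probability at most $1/3$. If our run is not informative and its estimates are accurate, it coincides with the run against this oracle.

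So run $i$ is informative or successful with conditional probability at least $1-1/3-1/6=1/2$. By Hoeffding's inequality, more than $m/4\ge64/\tau^2$ runs are informative or successful, except with probability $e^{-m/8}\le\delta'$.

Now suppose that $g$ has the properties in Claim 2. In an informative run, $\langle g_{i-1}-g,\phi\rangle>\tau/4$. Since $g\in\mathcal G$, projection does not increase the distance to $g$, and so

$$\|g_i-g\|_2^2\le\|g_{i-1}-g\|_2^2-\tau^2/16 .$$

Hence at most $64/\tau^2$ runs are informative, and some run is successful. Its output satisfies $\langle f,h\rangle\ge v-\|f-g_{i-1}\|_1\ge v-\eta$. ■

*Proof (of Theorem 2):* Stop the algorithm if it exceeds the bound in Claim 1. It then uses at most $K(6/\beta+1)+1=O(\eta^{-4})$ rounds and polynomial time. Choose $\delta'$ and the sample sizes so that the total failure probability over all stages is at most $\delta$.

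By Claims 2 and 3, the last set $H$ contains a function with performance at least $v-\eta$ on $f$. Each answer in step 3 is within $\eta/5$ of the performance on $f$, counting both drift and tolerance. The output therefore has performance at least $v-7\eta/5$. ■

## V. Reduction to Evolution

**Theorem 3.** *Let $\mathcal B$ be a $T$-round CSQ algorithm whose running time and inverse tolerance are at most $b\ge n$, and let $\delta\in(0,1)$. There is an evolutionary algorithm with fixed tolerance, random mating and resources polynomial in $b$ and $1/\delta$, and a number $L=O(T\log(b/\delta))$, for which the following holds.*

*Let the targets have drift rate $\Delta$. Suppose that for every $s$, in runs with drift at most $L\Delta$ from $f_s$, $\mathcal B$ outputs $h$ with $\langle f_s,h\rangle\ge v$ with probability at least $1-\delta$. Then from any starting population of the prescribed size, and for each $s\ge3L$, with probability at least $1-2\delta$ every member of $P_s$ has performance at least $v-2L\Delta-\delta$ on $f_s$.*

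The simulation rests on three observations.

1) An offspring that computes the same function as one of its parents is always feasible. The rest of its representation can therefore combine everything that the parents know.
2) Under random mating, all individuals have the same ancestors after logarithmically many generations. This spreads information and synchronizes clocks.
3) A fixed tolerance can be used to measure. An offspring that moves a fraction $t/\theta$ of the way toward a query is feasible roughly when the query is at most $\theta$ worse than its parents.

### A. The Pedigree

Under random mating, each individual has two independent uniform parents, whatever the oracle does. Call an interval of generations *mixed* if all members of its last generation have the same set of ancestors in its first generation. We need the following quantitative form of Chang's theorem [14].

**Lemma 2.** *Let $N\ge2$. An interval of $w$ steps fails to be mixed with probability at most $N^3e^{-w/8}$. A given set of $k$ individuals leaves no descendants in a given later generation with probability at most $2^{-k}$.*

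*Proof:* Suppose a set has $k$ descendants in one generation, and put $x=k/N$. The number $k'$ in the next generation is binomial with parameters $N$ and $p=x(2-x)$.

Let $V(0)=0$, and $V(k)=(N-k)/(k+1)$ for $k\ge1$. The identity $\binom Nj\frac{N-j}{j+1}=\binom N{j+1}$ gives, for $k\ge1$,

$$\mathbb E\,\frac{N-k'}{k'+1}\le\frac{1-p}p\le\frac{N-k}{2k}=\frac{k+1}{2k}V(k).$$

For $k\ge2$ this shows that $\mathbb EV(k')\le\frac34V(k)$. For $k=1$ we may subtract $N\Pr[k'=0]=N(1-1/N)^{2N}\ge N/16$. This gives $\mathbb EV(k')\le\frac78V(1)$.

Now $V(1)\le N$, and $V(k)\ge1/N$ for $0<k<N$. So after $w$ steps, a given individual is an ancestor of some but not all members with probability at most $N^2(7/8)^w$. A union bound proves the first statement.

For the second, put $y=1-x$. The function $2^y-y^2$ is concave on $[0,1]$ and equals $1$ at both ends. Therefore

$$\mathbb E\,2^{-k'}=\Big(\frac{1+y^2}2\Big)^N\le2^{(y-1)N}=2^{-k}.$$

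Thus $2^{-k}$ is a supermartingale, and it equals $1$ at extinction. ■

### B. The Recombinator

Assume that every batch of $\mathcal B$ has $b$ queries. Let $\kappa=1/(6b)$ and $\Theta=\{\kappa,2\kappa,\ldots,3\}$. An *epoch* consists of phases $0,\ldots,T+2$, each lasting $w+2$ generations. Set

$$L=(T+3)(w+2),\qquad t=\min\{\kappa,\delta/(4L)\},\qquad\tau_0=t\kappa/9 .$$

The integers $N,w,M,W$ are chosen in Section V-C. A representation has five fields:

- a *clock* in $\{0,\ldots,L-1\}$, which specifies a phase and a position in that phase;
- a *state* of $\mathcal B$;
- a *table*, which is a set of at most $2N$ records;
- a *rank* in $\{0,1,2\}$;
- a *phenotype*, which is a list of $W$ circuits of size $O(b)$ with values in $[-1,1]$.

The function it computes is the average of the $W$ circuits.

The *default offspring* of $r_1,r_2$ has clock $\min(c_1,c_2)+1\bmod L$, where $c_1,c_2$ are the parents' clocks. It has the state of $r_1$ and the union of the two tables, truncated if necessary. Its pair (rank, phenotype) is the lexicographically smaller of the parents' pairs.

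The default offspring is the only descendant unless the recombinator makes a *trial*. In that case $\mathrm{Desc}$ consists of the default offspring and $M$ copies of a modified version of it. The new clock determines the remaining actions.

**Position 0.** In phase $0$, reset the state. In later phases, advance $\mathcal B$ using the table and the rank, as described below. Then empty the table and set the rank to $1$. These changes apply to the default offspring as well as to any trial.

In phases $1,\ldots,T+1$, if $\mathcal B$ has a pending batch $\phi_1,\ldots,\phi_b$, choose uniformly among the following $J=O(b^2)$ options.

- Make no trial.
- Make the *zero trial*, in which every circuit is replaced by $0$ and the rank is set to $0$. Omit this trial if the phenotype is already the list of zeros.
- For a pair $\phi\in\{0,\pm\phi_1,\ldots,\pm\phi_b\}$ and $\theta\in\Theta$, make a *probe*. Each circuit is replaced by $\phi$ independently with probability $t/\theta$, the rank is set to $2$, and $(\phi,\theta)$ is recorded in the table.

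In phase $T+2$, make the trial in which every circuit is replaced by the output of $\mathcal B$.

**Position 1.** Add to the table a *ticket*, consisting of a random priority and an independent random seed of $b$ bits.

**Advancing $\mathcal B$.** If the inherited rank is $0$, the preceding phase is *void* and the state is left unchanged. Otherwise, let $\hat\theta(\phi)$ be the least $\theta$ for which $(\phi,\theta)$ is in the table. Answer each pending query $\phi$ with

$$\big(\hat\theta(-\phi)-\hat\theta(0)\big)_+-\big(\hat\theta(\phi)-\hat\theta(0)\big)_+ , \tag{4}$$

where $z_+=\max(z,0)$. Then run $\mathcal B$ until its next batch or its output, using the seed of the ticket with least priority as coins.

If any of these instructions is undefined on the given fields, the state is left unchanged and no trial is made.

### C. Analysis

Since $2\tau_0\le t$, the default offspring is always feasible. The algorithm therefore uses random mating.

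Call a trial *safe* if its true performance is at least the smaller of the parents' true performances, minus $t-2\tau_0$. All $M$ copies of a safe trial are feasible, so it is selected with probability $M/(M+1)$. Conversely, any feasible offspring has true performance at least that of the worse parent, minus $t+2\tau_0$.

**Claim 4.** *If the intervals $[0,w]$, $[w,2w]$ and $[2w,3w]$ are mixed, then in every generation from $3w$ on, all clocks agree.*

*Proof:* Call a birth a *wrap* if both parents have clock $L-1$. Consider a member of generation $s$, where $w\le s<3w$.

If it is a wrap or descends from one, its clock is at most $s-1<L-1$. Otherwise its clock is $s+\mu$, where $\mu$ is the least initial clock among the common ancestors of generation $w$. So a wrap in generation $s+1$ requires $s+\mu=L-1$.

Hence one of $(w,2w]$ and $(2w,3w]$ contains no wrap. At the end of that interval, each clock is $w$ plus the least clock of an ancestor at its start. These values agree because the interval is mixed. Clocks that agree continue to agree. ■

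As $3w<L$, a common epoch then begins at a generation $s_0\in(L,2L]$, and $s_0$ is determined by generation $L$. Condition on the history before $s_0$. Call the members at position $0$ of a phase who have descendants at the end of that phase its *founders*.

We exclude the following failures.

1) One of the three intervals in Claim 4 is not mixed, or the interval from position $1$ to the end of some phase of this epoch is not mixed.
2) In a phase with a pending batch, some option is chosen by no founder.
3) A safe trial in this epoch is not selected.
4) The performance of a probe in this epoch differs by more than $\tau_0$ from its expectation over the choice of circuits to replace.
5) Two tickets in one phase have the same priority.

Options are chosen independently of each other and of the pedigree. By Lemma 2, a given option has no founder with probability at most $(1-1/(2J))^N$. We may thus take $N=O(J\log(JT/\delta))$ for the second failure, and then $w=O(\log(b/\delta))$ for the first.

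The third failure has probability at most $N(T+2)/(M+1)$. The fourth has probability at most $2N(T+1)e^{-W\tau_0^2/2}$, by Hoeffding's inequality. With $M$, $W$ and the length of the priorities polynomial, each of the five failures has probability at most $\delta/5$.

Assume that none occurs. At the end of each phase, all individuals have the same table, which holds the records of their common ancestors. No truncation occurs, since a phase creates at most $2N$ records. They also have the same rank and phenotype, namely the least pair among the founders. By induction from the reset in phase $0$, they have the same state.

**Claim 5.** *At most one of the phases $1,\ldots,T+1$ is void. In any of these phases that has a pending batch and is not void, (4) is within $1/b$ of $\langle f_s,\phi\rangle$ for every pending query $\phi$, where $s$ is the generation at position $0$.*

*Proof:* Let $h$ be the common phenotype before the phase, and put $z=\langle f_s,h\rangle$. If some founder is a zero trial, the phase is void and the common phenotype becomes the list of zeros. Otherwise it remains $h$, because some founder made no trial and probes have rank $2$. No zero trial is made once the phenotype is zero. This proves the first statement.

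Suppose the phase is not void. Either $h=0$, or some founder attempted the zero trial and it was not selected. In the second case that trial was not safe, so $z>t-2\tau_0>0$. In both cases $z\ge0$.

Put $\gamma(\phi)=z-\langle f_s,\phi\rangle$. The probe $(\phi,\theta)$ has performance within $\tau_0$ of $z-(t/\theta)\gamma(\phi)$. Since $3\tau_0\theta/t\le\kappa$, it is safe if $\gamma(\phi)\le\theta-\kappa$, and it is infeasible if $\gamma(\phi)>\theta+\kappa$. Every probe is attempted by a founder, so

$$\gamma(\phi)_+-\kappa\le\hat\theta(\phi)\le\gamma(\phi)_++2\kappa .$$

Let $c=\langle f_s,\phi\rangle$. As $z\ge0$,

$$\big((z+c)_+-z\big)_+-\big((z-c)_+-z\big)_+=c .$$

Hence (4) differs from $c$ by at most $6\kappa=1/b$. ■

*Proof (of Theorem 3):* The starting population is arbitrary, so it suffices to consider $s=3L$.

The answers in a phase are determined by the outcomes at position $0$ and by the pedigree. Tickets are drawn afterwards, and they influence neither. The oracle cannot bias them, because there is only one descendant at every position other than $0$. Each seed given to $\mathcal B$ is therefore uniform and independent of the earlier seeds and answers, up to the excluded ties.

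By Claim 5, the population carries out a legal run of $\mathcal B$ with drift at most $L\Delta$ from $f_{s_0}$. Formally, we compare it with a run that follows the population until the first failure and thereafter receives exact answers and fresh coins. Except with total probability $2\delta$, there is no failure and the output $h'$ satisfies $\langle f_{s_0},h'\rangle\ge v$.

Let $s_1<3L$ be the generation at position $0$ of phase $T+2$. Each member of $P_{s_1}$ either computes $h'$, or retains the old phenotype because the trial was not safe. In the second case the old phenotype is better than $h'$ on $f_{s_1}$. So every member has performance at least $v-(s_1-s_0)\Delta$.

In each later generation, the least performance in the population falls by at most $\Delta+t+2\tau_0\le\Delta+2t$. In generation $3L$ it is therefore at least $v-2L\Delta-4Lt\ge v-2L\Delta-\delta$. ■

*Proof (of Theorem 1):* Let $\mathcal A$ be the robust learner and put $\delta=\eta/10$. For each $s$, $\mathcal A$ attains $1-\epsilon$ on every target within $\eta/2$ of $f_s$.

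Apply Theorem 2 with $\eta/2$ in place of $\eta$. It gives an $O(\eta^{-4})$-round algorithm that reaches performance $1-\epsilon-3\eta/4$ in runs with drift at most $\eta/20$. Now apply Theorem 3 with $\Delta=\eta/(20L)$. With probability at least $1-\eta/5$, every member has performance at least $1-\epsilon-3\eta/4-\eta/10-\eta/10\ge1-\epsilon-\eta$. ■

*Remark 1:* Taking $\delta$ to be a smaller inverse polynomial changes $L$ by only a constant factor. The guarantee can thus be made to hold simultaneously over any prescribed polynomial number of generations.

## VI. Applications

### A. Initialization and Fixed Tolerance

For a stationary target, take $\Delta=0$ in Theorem 3. Every efficient $T$-round CSQ algorithm then yields evolution in $O(T\log(n/\epsilon))$ generations, from any starting population and with fixed tolerance.

Conversely, consider a polynomially bounded evolutionary algorithm that runs for $T$ generations, possibly with variable tolerance and an efficiently computable initial population. One round of queries evaluates all the parents and descendants in a generation. One further round identifies a nearly best individual among those seen.

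It follows that initialization, variable tolerance and restrictions on mating together save at most a factor $O(\log(n/\epsilon))$ in generations, up to a constant factor in $\epsilon$.

### B. Tracking Halfspaces

Let $D$ be uniform on $\{-1,1\}^n$ and let $C$ be the class of halfspaces. Every halfspace has Fourier weight $O(k^{-1/2})$ above degree $k$ (see [16]).

Suppose $g$ is within $\eta$ of a halfspace $c$, so that $\|g-c\|_2\le\sqrt{2\eta}$. Estimate the coefficients of $g$ up to degree $k$ and clip the resulting polynomial to $[-1,1]$. This gives a function within $\sqrt{2\eta}+O(k^{-1/4})$ of $c$ in $L_2$. Hence for every constant $\epsilon$ the class is $(\eta,\epsilon)$-robustly learnable for some constant $\eta$. Theorem 1 gives $O(\log n)$ generations and drift rate $\Omega(1/\log n)$.

The lower bound uses a standard counting argument, in the spirit of Worden's speed limit [17]. Call an algorithm *asexual* if its recombinator ignores the second parent.

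**Proposition 1.** *Consider an evolutionary algorithm with resources polynomial in $n$ and with any selection rule. Let $k=\lfloor\frac12\log_2n\rfloor$, or, if the algorithm is asexual, let $k=\lfloor c_0n/\log n\rfloor$ for a small enough constant $c_0>0$.*

*For every $s\ge k$ there is a sequence of halfspaces with drift rate $3/k$ such that, with probability $1-o(1)$, no member of $P_s$ has performance $1/2$. For $s=k$ the same holds with a stationary target.*

*Proof:* Choose $2^{\Omega(n)}$ vectors in $\{-1,1\}^n$ with pairwise inner products at most $n/100$ in absolute value. By the central limit theorem, the corresponding halfspaces have pairwise correlations at most $1/8$ for large $n$. If $h\in\mathcal F$ has performance at least $1/2$ on $j$ of them, Cauchy–Schwarz gives $j/2\le\sqrt{j+j^2/8}$. Thus $j\le8$.

Keep the target fixed until generation $s-k$. Then move it to a uniformly random member $c$ of this family, by linear interpolation between generic affine forms defining the two halfspaces. Points change label one at a time, and each changes at most once. The move can therefore be made in $k$ steps of size at most $2/k+2^{1-n}\le3/k$.

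Condition on $P_{s-k}$ and on the recombinator's coins for all later matings. These are independent of $c$. Let $p$ bound the population size, the number of matings per generation and the number of descendants per mating.

Let $Z_j$ be the number of representations that can occur $j$ generations later, over all choices of parents and survivors. Then $Z_0\le p$ and $Z_{j+1}\le p^2Z_j^2$, so $Z_k\le p^{3\cdot2^k}$. In the asexual case $Z_{j+1}\le p^2Z_j$, so $Z_k\le p^{3k}$.

In either case, the probability that one of these representations has performance $1/2$ on $c$ is at most $8Z_k2^{-\Omega(n)}=o(1)$. Some fixed choice of $c$ achieves this bound. For $s=k$, the same argument applies with target $c$ throughout. ■

### C. Dependence on the Noise Rate

The next example iterates the masked parity construction of [11].

**Proposition 2.** *For each $\ell\le n$ there is a class that is $(\eta,\eta)$-robustly learnable under a uniform distribution, with $\eta=\Theta(1/\ell)$, for which performance $1/2$ requires $\Omega(\ell)$ rounds of any efficient CSQ algorithm. It therefore requires $\Omega(\ell)$ generations of any polynomially bounded evolutionary algorithm.*

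*Proof:* Let $E:\{0,1\}^n\to\{-1,1\}^{n'}$ be a code with $n'=O(n)$ that is efficiently decodable from a constant fraction $\rho$ of errors [18]. Let $X=[\ell]\times[n']\times\{0,1\}^n$. For keys $k_1,\ldots,k_\ell\in\{0,1\}^n$ and $k_0=0$, define

$$c(j,i,z)=E(k_j)_i\,(-1)^{k_{j-1}\cdot z}.$$

Given $k_{j-1}$, query $(-1)^{k_{j-1}\cdot z}$ restricted to each cell $(j,i)$, with tolerance $1/(4\ell n')$. The sign of the answer is $E(k_j)_i$, unless the average corruption in that cell is at least $1/2$. For $\eta=\rho/(2\ell)$ there are at most $\rho n'$ such cells. The keys can thus be decoded in order, and $c$ has performance at least $1-\eta$.

For the lower bound, choose the keys independently at random. In round $r$, answer each query using only its restriction to the blocks $j\le r$. The queries in round $r$ then depend only on $k_1,\ldots,k_{r-1}$ and the algorithm's coins.

By Parseval's identity, the omitted blocks contribute at most $2^{-n/2}$ in expected absolute value. All the answers are therefore valid with probability $1-o(1)$. After $r$ rounds, the blocks $j\ge r+2$ likewise contribute $o(1)$ to the performance of the output. That performance is at most $(r+1)/\ell+o(1)$.

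The statement about generations follows from the simulation in Section VI-A. ■

## VII. Discussion and Future Work

Under a samplable distribution, a long chain of dependent adaptations can be necessary only if the outcome is sensitive to small changes in the ideal function. Whatever polynomial-time evolution achieves despite constant noise, recombination achieves in logarithmically many generations, up to a loss of the order of the noise. The advantage persists as long as the environment keeps changing.

Theorem 2 does not refer to a concept class. It applies to any statistical query procedure whose performance is stable under small changes to the labels. Combined with the round-preserving reduction of [11], it shows that such a procedure can be run with local differential privacy in $O(\eta^{-4})$ rounds, given public unlabeled samples and with the same loss in performance.

The results have limits. As in [4], the recombinator is an arbitrary efficient machine and the population is a large polynomial. The theorems describe what the model permits, and they do not describe meiosis. Theorem 1 gives a polylogarithmic bound only when $\eta$ is at least inverse polylogarithmic, and its recombinator must be able to sample from $D$.

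The right exponent of $1/\eta$ lies between $1$ and $4$, and we do not know its value. It is also open whether a learner whose error is always within a constant factor of the noise rate, plus $\epsilon$, can be run in $\mathrm{polylog}(1/\epsilon)$ rounds. That would extend the speed-up to inverse polynomial accuracy.
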